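# A Short Proof of Near-Optimal Rates for Limited-Delay Universal Lossy Source Coding

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider fixed-rate lossy coding of an individual sequence of length $T$ under a delay constraint. György and Neu proved that normalized distortion redundancy $O(\sqrt{\ln(T)/T})$ is achievable relative to any finite class of limited-delay, limited-memory codes, with randomization at the encoder only. We give a short, self-contained proof of this theorem, in the same model and with a slightly smaller bound for every value of the parameters. The proof uses a decoder with a single rule: apply the reference decoder named just before the most recent flag. This rule is self-synchronizing, so there is no block structure on which the two ends must agree, and the encoder never inspects its own output. The reference code is selected by following a perturbed leader, which is analyzed with a telescoping sum and the tail of the exponential distribution.**

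***Index Terms*— Distortion redundancy, follow the perturbed leader, individual sequences, lossy source coding, self-synchronization, universal coding.**

## I. Introduction

In this paper we study the sequential compression of a deterministic sequence $x_1,x_2,\ldots$ over a noiseless channel that carries one of $M$ symbols per time step. The encoder may look $\delta$ symbols ahead and may randomize. The decoder sees only the channel symbols. The aim is to reproduce every sequence almost as well as the best of $N$ given reference codes. The worst-case expected excess distortion per symbol is called the normalized distortion redundancy.

Linder and Lugosi [1] introduced the problem and obtained redundancy $O(T^{-1/5}\ln T)$ relative to scalar quantizers. Weissman and Merhav [2] treated finite classes of limited-delay, limited-memory codes. They reached $O(T^{-1/3})$ by selecting and announcing a code at regular intervals. György, Linder, and Lugosi [3] proved a lower bound of order $T^{-1/2}$ for scalar quantizers. György and Neu [4] then achieved $O(\sqrt{\ln(T)/T})$ for every finite class. They select codes with the Shrinking Dartboard algorithm [5], which rarely changes its choice, and they announce each change with a random marker followed by the name of the new decoder.

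The proof in [4], which is the only one we know of, has two parts. The first shows that the selection rule has the marginal distributions of exponential weighting, bounds its regret through Hoeffding's inequality, and counts its switches. The second keeps the encoder and the decoder synchronized. This takes care, because the marker may occur in the data, overlap a previous marker, or be completed prematurely, and the selected code may change during an announcement.

Our main simplification concerns the second part. We send the name *before* the marker, which we call a flag, and we use flags that are uniformly distributed and yet cannot overlap. A completed announcement then puts the decoder right, whatever preceded it. The encoder can therefore abandon an announcement and start another at any time, and correctness is checked by looking only at the latest one. For the first part we use the fact that an encoder, unlike a forecaster, knows the current loss before it acts. Theorem 1 of [4] is worded as a bound for the scheme of that paper. We prove that the same bound, with one term deleted, is achieved by this simpler scheme.

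Most of the ingredients are known. The plan of combining a rarely switching rule with a random marker, revealing the marker by its first transmission, and counting its accidental occurrences in an idealized channel sequence is due to György and Neu [4]. They also remark that the perturbed-leader method of [6] could replace their selection rule. The rule we use and its analysis are those of Kalai and Vempala [7], who build on Hannan [8]; see also [9, Sec. 2.4]. Markers consisting of a run followed by a different symbol go back to Gilbert [10], and scrambling is a standard defense against data that imitate a framing pattern [11]. Our contribution is the self-synchronizing scheme assembled from these ingredients, and the resulting proof.

Section II gives two facts about the perturbed leader, and Section III defines the coding problem. The scheme is described and analyzed in Section IV and applied to scalar quantization in Section V. No result from the literature is assumed in the proofs.

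## II. The Perturbed Leader Revisited

Fix losses $d_{t,i}\in[0,1]$ for $1\le t\le T$ and $1\le i\le N$. Write $D_{t,i}=\sum_{r=1}^t d_{r,i}$, with $D_{0,i}=0$. Given $\eta>0$, draw independent exponential random variables $\mathbf Z_1,\ldots,\mathbf Z_N$ of mean $1/\eta$. The *leader* at time $t\ge0$ is

$$
\mathbf i_t=\arg\min_i\,(D_{t,i}-\mathbf Z_i), \tag{1}
$$

with ties resolved in favor of the smallest index. Note that $\mathbf i_t$ uses the losses of time $t$ itself.

The leader has small total loss, and it seldom changes. The short proofs, which follow [7], are in the Appendix.

*Lemma 1:* The loss of the leader satisfies

$$
\mathbb E\left[\sum_{t=1}^T d_{t,\mathbf i_t}\right]\le\min_i D_{T,i}+\frac{\ln N}{\eta}.
$$

*Lemma 2:* For every $1\le t\le T$, we have $\mathbb P[\mathbf i_t\ne\mathbf i_{t-1}]\le\eta$.

## III. Sequential Source Codes With Limited Delay and Memory

We use the model of [2], [4]. Let $\mathcal X$ and $\widehat{\mathcal X}$ be the source and reproduction alphabets, and let $d:\mathcal X\times\widehat{\mathcal X}\to[0,1]$ be the distortion measure. We identify the channel alphabet with $\mathbb Z_M$, the integers modulo $M\ge2$, and write $x^t=(x_1,\ldots,x_t)$.

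A *delay-$\delta$ code* of rate $\ln M$ is a sequence of pairs of maps $(f,g)=\{f_t,g_t\}_{t\ge1}$. The encoder sends $\mathbf y_t=f_t(x^{t+\delta},\mathbf U^t)\in\mathbb Z_M$, and the decoder outputs $\hat{\mathbf x}_t=g_t(\mathbf y^t)$. The variables $\mathbf U_1,\mathbf U_2,\ldots$ are independent, uniform on $[0,1]$, and known only to the encoder. A decoder has *memory $s$* if $g_t(y^t)$ depends only on the symbols $y_r$ with $r\ge t-s$. Let $\mathcal F_s^\delta$ be the set of deterministic delay-$\delta$ codes whose decoders have memory $s$.

Fix a reference class $\mathcal F=\{(f^{(i)},g^{(i)}):1\le i\le N\}\subset\mathcal F_s^\delta$. When code $i$ is run alone on the source, it produces the channel and reproduction symbols

$$
y_{t,i}=f^{(i)}_t(x^{t+\delta}),\qquad \hat x_{t,i}=g^{(i)}_t(y_{1,i},\ldots,y_{t,i}).
$$

The *expected normalized distortion redundancy* of a code with output $\hat{\mathbf x}^T$ is

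$$
\widehat R_T=\sup_{x^{T+\delta}}\frac1T\left(\mathbb E\left[\sum_{t=1}^T d(x_t,\hat{\mathbf x}_t)\right]-\min_i\sum_{t=1}^T d(x_t,\hat x_{t,i})\right).
$$

Finally, give each distinct decoder in $\mathcal F$ its own *name* in $\mathbb Z_M^B$, where

$$
B=\left\lceil\frac{\ln|\{g:(f,g)\in\mathcal F\}|}{\ln M}\right\rceil. \tag{2}
$$

## IV. The Algorithm

The scheme has two parameters, a real number $\eta>0$ and an integer $A\ge1$. Put $L=A+B$.

*The leader.* The encoder computes the leader (1) for the losses

$$
d_{t,i}=\begin{cases}0,&t\le L,\\ d(x_t,\hat x_{t,i}),&t>L.\end{cases} \tag{3}
$$

In particular, the leader does not change up to time $L$. We call $\tilde{\mathbf y}_t=y_{t,\mathbf i_t}$ the *ideal* channel sequence.

*Flags.* The encoder draws $\mathbf K_1,\ldots,\mathbf K_A$ uniformly from $\mathbb Z_M$, independently of each other and of the $\mathbf Z_i$. It extends them to a periodic *key* by setting $\mathbf K_{t+A}=\mathbf K_t$. A sequence $u$ of channel symbols has a *flag ending at* $t\ge A$ if

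$$
(u_{t-A+1},\ldots,u_{t-1},u_t)=(\mathbf K_{t-A+1},\ldots,\mathbf K_{t-1},\mathbf K_t+1). \tag{4}
$$

Thus a flag agrees with the key everywhere except in its last position.

*Triggers.* Time $1$ is a *trigger*. So is every time $t>L$ at which $\mathbf i_t\ne\mathbf i_{t-1}$ or a flag of the ideal sequence $\tilde{\mathbf y}$ ends.

At each trigger $\tau$, the encoder abandons whatever it was sending and starts a *header* of $L$ symbols. The header consists of the name of $g^{(\mathbf i_\tau)}$, followed by the flag ending at $\tau+L-1$. At all other times the encoder sends the ideal sequence. The scheme is shown in Algorithm 1.

---

**Algorithm 1** A Self-Synchronizing Universal Code

**Encoder, at step $t$.** Let $\tau$ be the latest trigger with $\tau\le t$.

1. If $t<\tau+L$, send symbol number $t-\tau+1$ of the header started at $\tau$.
2. Otherwise, send $\tilde{\mathbf y}_t$.

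**Decoder, at step $t$.**

1. If $t\le L$, output a fixed symbol. At $t=L$, read the key from the flag $(\mathbf y_{B+1},\ldots,\mathbf y_L)$.
2. If $t>L$, find the most recent flag in $\mathbf y^t$. Output $g_t(\mathbf y^t)$, where $g$ is the decoder named by the $B$ symbols before that flag. If they name no decoder, output a fixed symbol.

---

There are no triggers at times $2,\ldots,L$, so the first header is always completed. Its flag covers a full period of the key, so the decoder learns the key correctly. The encoder needs only $x^{t+\delta}$ at step $t$, and all its random variables can be generated from $\mathbf U_1$. Hence Algorithm 1 is a delay-$\delta$ code of rate $\ln M$.

*Theorem 1:* Let $\mathcal F\subset\mathcal F_s^\delta$ be finite and non-empty, and let $B$ be given by (2). For all $T\ge1$, $A\ge1$, and $\eta>0$, Algorithm 1 satisfies

$$
\widehat R_T\le\frac{\ln|\mathcal F|}{T\eta}+\eta(A+B+s)+\frac{(A+B+s)\left(1+\frac{T-A}{M^A}\right)}{T}. \tag{5}
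$$

The bound of [4, Theorem 1] is the right-hand side of (5) plus $\eta/8$. Tuning the parameters gives [4, Corollary 1], with the constant $17/8$ replaced by $2$.

*Corollary 1:* Let $C=2+\ln(T|\mathcal F|)/\ln M+s$. For every $T\ge1$, there is a delay-$\delta$ code of rate $\ln M$ with

$$
\widehat R_T\le2\sqrt{\frac{C\ln|\mathcal F|}{T}}+\frac{2C}{T}.
$$

Indeed, take $A=\lceil\ln T/\ln M\rceil$ and $\eta=\sqrt{\ln|\mathcal F|/(TC)}$ in (5), and use $A+B+s\le C$ and $M^A\ge T$. The degenerate cases are trivial: for $T=1$ the bound exceeds $1$, and for $|\mathcal F|=1$ one uses the reference code itself.

*Proof of Theorem 1:* If $T<A$, then $M^A\ge A$ gives $1+(T-A)/M^A\ge T/A$, so the last term of (5) is at least $1$ and there is nothing to prove. Let $T\ge A$ and fix the source sequence. We claim that, for every outcome of the randomization,

$$
\hat{\mathbf x}_t=\hat x_{t,\mathbf i_t}\quad\text{whenever the latest trigger }\tau\le t\text{ satisfies }t\ge\tau+L+s. \tag{6}
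$$

There is no trigger in $(\tau,t]$, so the leader is one and the same code $i$ throughout $[\tau,t]$. For the same reason, the header started at $\tau$ is sent in full. Its flag ends at $\rho=\tau+L-1$, and

$$
\mathbf y_r=\tilde{\mathbf y}_r=y_{r,i}\qquad\text{for }\rho<r\le t. \tag{7}
$$

This flag is the most recent one in $\mathbf y^t$. A later flag cannot cover position $\rho$, because that would require $\mathbf y_\rho=\mathbf K_\rho$, whereas $\mathbf y_\rho=\mathbf K_\rho+1$. Nor can it lie inside $(\rho,t]$, because by (7) it would be a flag of $\tilde{\mathbf y}$, and its end would be a trigger. The decoder therefore outputs $g_t^{(i)}(\mathbf y^t)$. Since $g^{(i)}$ has memory $s$ and $t-s>\rho$, this equals $\hat x_{t,i}$ by (7). This proves (6).

Let $\mathbf S$ be the number of triggers up to time $T$. A time $t$ covered by (6) exceeds $L$, so its distortion is $d_{t,\mathbf i_t}$. Every other time lies in $[\tau,\tau+L+s)$ for some trigger $\tau$ and has distortion at most $1$. Thus

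$$
\sum_{t=1}^T d(x_t,\hat{\mathbf x}_t)\le\sum_{t=1}^T d_{t,\mathbf i_t}+(L+s)\,\mathbf S. \tag{8}
$$

By Lemma 1 and (3),

$$
\mathbb E\left[\sum_{t=1}^T d_{t,\mathbf i_t}\right]\le\min_i\sum_{t=1}^T d(x_t,\hat x_{t,i})+\frac{\ln|\mathcal F|}{\eta}. \tag{9}
$$

The right-hand side of (4) is uniform on $\mathbb Z_M^A$. It is independent of $\tilde{\mathbf y}$, which is determined by the source and the $\mathbf Z_i$. So a flag of $\tilde{\mathbf y}$ ends at a given time $t>L$ with probability $M^{-A}$. There are at most $T-A$ such times, and together with Lemma 2 this gives

$$
\mathbb E[\mathbf S]\le1+\eta T+\frac{T-A}{M^A}. \tag{10}
$$

Take expectations in (8), insert (9) and (10), and divide by $T$ to obtain (5). ■

*Remark (Comparison with the original proof):* The scheme of [4] maintains blocks at both ends, suspends marker detection for $A+B-1$ steps after each marker, and has the encoder search its own output for markers. Its analysis also has to consider prematurely completed markers and code changes during an announcement. Here (6) replaces all of this. False flags can occur inside names, in abandoned headers, and where data meet a new header, but they need not be prevented or counted, because the next completed header supersedes them. On the selection side, neither the identification of marginal distributions nor Hoeffding's inequality is needed. The latter is the source of the term $\eta/8$ in [4].

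## V. Zero-Delay Scalar Quantization

The near-optimal rate for scalar quantizers follows by the discretization used in [3], [4]. Let $\mathcal X=\widehat{\mathcal X}=[0,1]$, $d(x,\hat x)=(x-\hat x)^2$, and $J=\lfloor\sqrt T\rfloor$. Let $\mathcal F$ consist of one nearest neighbor quantizer for each non-empty set of at most $M$ points from the grid $\{(2j-1)/(2J):1\le j\le J\}$. Then $\delta=s=0$ and $\ln|\mathcal F|\le(M/2)\ln T$.

Rounding the code points of any $M$-level quantizer to the grid moves each by at most $1/(2J)$, and so increases each squared error by at most $1/J$. By Corollary 1, there is a zero-delay code whose redundancy relative to all $M$-level scalar quantizers is at most

$$
\sqrt{\frac{2MC'\ln T}{T}}+\frac{2C'}{T}+\frac1{\lfloor\sqrt T\rfloor},\qquad\text{where } C'=2+\frac{(M+2)\ln T}{2\ln M}.
$$

This recovers the $O(\ln(T)/\sqrt T)$ distortion bound of [4, Theorem 2].

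## VI. Conclusion

We gave a short proof of the György–Neu theorem that redundancy $O(\sqrt{\ln(T)/T})$ is achievable relative to any finite class of limited-delay, limited-memory codes, with no loss in the constants. Placing the name of the decoder before a non-overlapping random flag reduces synchronization to the single deterministic statement (6). We have not treated the efficient implementations or the extensions to noisy channels and side information that are also given in [4].

## Appendix

### A. Proof of Lemma 1

Let $\mathbf m_t=\min_i(D_{t,i}-\mathbf Z_i)$. Then

$$
\mathbf m_t=d_{t,\mathbf i_t}+(D_{t-1,\mathbf i_t}-\mathbf Z_{\mathbf i_t})\ge d_{t,\mathbf i_t}+\mathbf m_{t-1}.
$$

Summing over $t$ gives, for every fixed $j$,

$$
\sum_{t=1}^T d_{t,\mathbf i_t}\le\mathbf m_T-\mathbf m_0\le D_{T,j}-\mathbf Z_j+\max_i\mathbf Z_i.
$$

The lemma follows because $\mathbb E[\mathbf Z_j]=1/\eta$ and, by the union bound,

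$$
\mathbb E\left[\max_i\mathbf Z_i\right]\le\int_0^\infty\min\{1,Ne^{-\eta z}\}\,dz=\frac{1+\ln N}{\eta}.\qquad\blacksquare
$$

### B. Proof of Lemma 2

We may assume $N\ge2$. Fix $i$, let $\mathbb P'$ denote probability conditional on $(\mathbf Z_j)_{j\ne i}$, and put

$$
\theta=D_{t-1,i}-\min_{j\ne i}(D_{t-1,j}-\mathbf Z_j).
$$

If $i$ leads at time $t-1$, then $\mathbf Z_i\ge\theta$. If $\mathbf Z_i>\theta+1$, then $i$ leads at time $t-1$ by more than $1$, so it still leads at time $t$. Since $\mathbb P'[\mathbf Z_i>z]=\min\{1,e^{-\eta z}\}$ for all real $z$,

$$
\mathbb P'[\mathbf i_{t-1}=\mathbf i_t=i]\ge\mathbb P'[\mathbf Z_i>\theta+1]\ge e^{-\eta}\,\mathbb P'[\mathbf Z_i\ge\theta]\ge e^{-\eta}\,\mathbb P'[\mathbf i_{t-1}=i].
$$

Taking expectations and summing over $i$ gives $\mathbb P[\mathbf i_t=\mathbf i_{t-1}]\ge e^{-\eta}\ge1-\eta$. ■
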